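# A Regularity Lemma for Information Design in Nonatomic Games with a Smooth Concave Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many messages an information designer needs in a symmetric nonatomic Bayesian game with a concave potential. Payoffs are bounded by $1$ and are $1$-Lipschitz in the flow, the finite set of states is fixed, and the finite set of actions is arbitrary. We show that every information structure has a coarsening that gives the same equilibrium payoffs, up to $\varepsilon$ in expectation, in all these games at once. Its number of messages is bounded in terms of $\varepsilon$ and the number of states alone. Hence a single finite menu of information structures fully implements, up to $\varepsilon$, the expected total payoff of every Bayes correlated equilibrium of every such game. For routing games with polynomial costs and a fixed number of states, this gives an additive approximation scheme for private signaling on any network. Our bound on the number of messages is a tower of height $O(\varepsilon^{-3})$, and a tower is necessary: with two states, maximizing total payoff up to $\varepsilon$ can require a tower of height $\Omega(\varepsilon^{-1/2})$. Finally, two information structures are uniformly close across these games if and only if their belief hierarchies are close in the product topology.

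**Keywords:** Bayes correlated equilibrium, belief hierarchies, congestion games, information design, nonatomic games, potential games, regularity lemma.

## 1 Introduction

By the revelation principle, an information designer needs at most one message per action. With a single receiver, or with public signals, one message per state is also enough. The argument for this second bound fails for private signals, because a message informs its recipient about the other messages as well as about the state. This matters when actions are numerous. A road network may have only two states, accident and no accident, and exponentially many routes.

Koessler, Scarsini and Tomala (2025a) proved that, in a nonatomic game with a concave potential, the designer can approximately secure the expected total payoff of any Bayes correlated Wardrop equilibrium (BCWE), whichever equilibrium is played. Their information structures recommend actions, so their size grows with the game. We show that this dependence can be removed, and we determine the type of growth in the required precision that replaces it.

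We consider *normalized* games: the potential is concave, and payoffs are bounded by $1$ and $1$-Lipschitz, on all flows of total mass at most one. The number of actions is unrestricted. After a change of units, the class includes congestion games with nondecreasing Lipschitz costs and Cournot games with nonincreasing Lipschitz inverse demand. All errors are additive and are measured in these units.

Our first result is a regularity lemma (Theorem 4.3). The messages of any information structure can be merged into a bounded number of classes, so that equilibrium payoffs change by at most $\varepsilon$ in expectation in *every* normalized game. The bound depends only on $\varepsilon$ and the number of states. It follows that a finite menu of information structures, written down before the game and the prior are known, approximately achieves full payoff implementation of every BCWE (Theorem 4.4). In a routing game, a nearly optimal member of the menu can be found with a number of shortest-path computations that does not depend on the network (Corollary 4.5).

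The bound is a tower of exponentials of height $O(\varepsilon^{-3})$. Our second result shows that a tower of polynomial height cannot be avoided (Theorem 5.1). This holds even if there are two states, the designer knows the game, and she cares only about total payoff. We obtain height $\Omega(\varepsilon^{-1/2})$ and do not determine the exact exponent. Congestion games are much simpler than general concave potential games: when route costs and total slopes along routes are bounded, doubly exponentially many messages suffice (Proposition 4.6). Without concavity there is no bound at all (Proposition 5.5).

Our third result identifies the features of an information structure that matter (Theorem 6.1). Beliefs up to order $j$ determine equilibrium expected payoffs up to $O(j^{-1/3})$, uniformly over normalized games. Moreover, closeness of information structures across these games is equivalent to closeness of the distributions of beliefs of each finite order. Best replies are not assumed to be contractions.

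### 1.1 Related Literature

The model and the uniqueness of equilibrium payoffs come from Koessler, Scarsini and Tomala (2025a,b), who build on Sandholm (2001), Bergemann and Morris (2016), and Wu, Amin and Ozdaglar (2021). The first of these papers also treats approximate equilibria as approximate maximizers of the potential, through a compactness argument in a fixed game. Lemma 4.1 is a quantitative form of that idea, with constants that do not depend on the game.

For public signals in routing games, Bhaskar, Cheng, Ko and Swamy (2016) proved hardness of multiplicative approximation when the number of states is unbounded. Griesbach, Hoefer, Klimm and Koglin (2022) identified tractable networks. For private signals, Zhu and Savla (2022) gave polynomial optimization programs whose size grows with the number of routes. We know of no earlier approximation scheme for private signals on general networks. Dughmi, Kempe and Qiang (2016) studied limited message sets with one receiver. Cheval, Horn, Paul and Shirmohammadi (2025) showed that optimal correlated equilibria of extensive-form games can require exponential support.

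In general games, beliefs of finite order do not determine equilibrium behavior, even approximately (Rubinstein, 1989; Dekel, Fudenberg and Morris, 2006). The value of a fixed zero-sum game is continuous in the product topology (Mertens, Sorin and Zamir, 2015). However, Gensbittel, Pęski and Renault (2022), answering a question of Mertens, proved that information structures are not totally bounded for the distance defined by all zero-sum games. Theirs is the work closest to Theorems 4.4 and 6.1, which give the opposite answer for normalized games.

The form of our results recalls the regularity lemma of Szemerédi (1978) and the tower lower bound of Gowers (1997), although we use neither. The upper bounds rely on the method of Frank and Wolfe (1956), in the inexact form analyzed by Jaggi (2013), and on Maurey's sampling argument (Pisier, 1981). The lower bound combines a chain of types like Rubinstein's with the greedy codes of Gilbert (1952).

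### 1.2 Organization of the Paper

Section 2 defines the games and the distance between information structures. Section 3 gives two examples. Section 4 proves the regularity lemma and its consequences for implementation. Section 5 proves the lower bounds, and Section 6 deals with belief hierarchies. The Appendix lists the main symbols.

### 1.3 Notation

For a compact metric space $X$, we write $\Delta(X)$ for its Borel probability measures and $\delta_x$ for the point mass at $x$. We write $t^+=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm or the cardinality of a set. The tower function is defined by
$$\operatorname{tw}_0(x)=x,\qquad \operatorname{tw}_{j+1}(x)=2^{\operatorname{tw}_j(x)}.$$

## 2 The Model

A *basic game* $\Gamma=(\mathcal A,\Theta,p,u)$ has a unit mass of players, a finite action set $\mathcal A$, a set $\Theta$ of $n$ states, and a full-support prior $p$. The set of flows is $\mathcal Y=\Delta(\mathcal A)$. Action $a$ pays $u_a(y,\theta)$ at flow $y$ in state $\theta$. The total payoff is $U(y,\theta)=y\cdot u(y,\theta)$. Let
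$$\mathcal D=\Big\{y\in\mathbb R_+^{\mathcal A}:\ \sum_a y_a\le 1\Big\}.$$

**Definition 2.1.** A basic game is *normalized* if, for each $\theta$, there is a concave $C^1$ function $\Phi_\theta:\mathcal D\to\mathbb R$ whose gradient extends $u(\cdot,\theta)$ and satisfies
$$\|u(y,\theta)\|_\infty\le 1,\qquad \|u(y,\theta)-u(z,\theta)\|_\infty\le\|y-z\|_1\qquad\text{for all }y,z\in\mathcal D. \tag{2.1}$$

Concavity and (2.1) imply
$$0\le \Phi_\theta(y)+u(y,\theta)\cdot(z-y)-\Phi_\theta(z)\le\tfrac12\|z-y\|_1^2. \tag{2.2}$$

**Definition 2.2.** An *information structure* $\mathcal I=(S,\pi)$ consists of a finite set $S$ of messages and a map $\pi:\Theta\to\Delta(\Delta(S))$.

In state $\theta$, a vector $\nu\in\Delta(S)$ is drawn from $\pi(\cdot\mid\theta)$, and a mass $\nu_s$ of players receives message $s$. We write $\mathsf P(s)=\mathsf E[\nu_s]$ and ignore messages with $\mathsf P(s)=0$. A recipient of $s$ evaluates a random variable $Z$ by
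$$\mathsf E[Z\mid s]=\mathsf E[\nu_sZ]/\mathsf P(s).$$

The structures of Koessler, Scarsini and Tomala (2025a) are a special case, which we call *population structures*. There, the players are divided into populations of sizes $\gamma^i$, and population $i$ observes a type $\tau^i$. The messages are the pairs $(i,\tau^i)$, and $\nu=\sum_i\gamma^i\delta_{(i,\tau^i)}$.

A *strategy* is a map $\sigma:S\to\Delta(\mathcal A)$. It induces the random flow $y^\sigma=\sum_s\nu_s\sigma(s)$.

**Definition 2.3.** A strategy $\beta$ is an *$\eta$-best reply* to $\sigma$ if, for every message $s$,
$$\beta(s)\cdot\mathsf E[u(y^\sigma,\theta)\mid s]\ \ge\ \max_a\mathsf E[u_a(y^\sigma,\theta)\mid s]-\eta .$$
A *Bayesian Wardrop equilibrium* (BWE) is a strategy that is a $0$-best reply to itself.

Equivalently, $\sigma$ is a BWE if
$$\mathsf E\big[u(y^\sigma,\theta)\cdot(y^{\beta}-y^\sigma)\big]\le0\qquad\text{for every strategy }\beta. \tag{2.3}$$
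In a normalized game, (2.3) is the first-order condition for maximizing the concave function $F(\sigma)=\mathsf E[\Phi_\theta(y^\sigma)]$. The BWE are therefore exactly the maximizers of $F$. We write $V=\max F$.

A *BCWE* is a map $\mu:\Theta\to\Delta(\mathcal Y)$ such that the obedient strategy $a\mapsto\delta_a$ is a BWE under the information structure $(\mathcal A,\mu)$.

For a partition $\mathcal P$ of $S$, the *coarsening* $\mathcal I/\mathcal P$ tells each player only the cell that contains her message. Its vector of masses is denoted by $\nu^{\mathcal P}$. Its strategies are the strategies of $\mathcal I$ that are constant on cells.

**Definition 2.4.** An objective $\psi:\mathcal Y\times\Theta\to\mathbb R$ is *admissible* if either $\psi=U$, or $\psi(y,\theta)=\chi_\theta(u(y,\theta))$, where each $\chi_\theta:[-1,1]^{\mathcal A}\to[-1,1]$ is $1$-Lipschitz for the sup norm.

In a normalized game, admissible objectives are bounded by $1$ and are $2$-Lipschitz in $y$. By Lemma 4.1 below, $\mathsf E[\psi(y^\sigma,\theta)]$ is the same at all BWE. We denote it by $W_\psi(\Gamma,\mathcal I)$, and we set
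$$\operatorname{OPT}(\Gamma)=\sup_{\mathcal I}W_U(\Gamma,\mathcal I).$$
For fixed $(\Theta,p)$, the distance between two information structures is
$$d(\mathcal I,\mathcal J)=\sup_{\Gamma,\psi}\big|W_\psi(\Gamma,\mathcal I)-W_\psi(\Gamma,\mathcal J)\big|. \tag{2.4}$$
The supremum is over all normalized games with prior $p$, with any finite action set, and all their admissible objectives.

## 3 Examples

**Example 3.1 (Congestion and routing).** Actions are subsets of a finite set of resources. Resource $e$ has load $x_e(y)=\sum_{a\ni e}y_a$. Its cost $c_e(\cdot,\theta):[0,1]\to\mathbb R_+$ is nondecreasing, with Lipschitz constant $\lambda_e(\theta)$. Payoffs and potential are
$$u_a(y,\theta)=-\sum_{e\in a}c_e(x_e(y),\theta),\qquad \Phi_\theta(y)=-\sum_e\int_0^{x_e(y)}c_e(t,\theta)\,dt .$$
The game is normalized if, for all $a$ and $\theta$,
$$\sum_{e\in a}c_e(1,\theta)\le1\qquad\text{and}\qquad\sum_{e\in a}\lambda_e(\theta)\le1. \tag{3.1}$$

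In a *routing game*, the actions are the paths from an origin to a destination in a directed graph. Suppose that costs are polynomials of degree at most $D\ge1$ with nonnegative coefficients. Let $\bar C$ be the largest cost of a route, in any state, when all traffic takes it. Since $\lambda_e(\theta)\le Dc_e(1,\theta)$, condition (3.1) holds after dividing by $D\bar C$. The scale $\bar C$ can be much larger than the equilibrium cost, so our additive guarantees do not imply multiplicative ones.

**Example 3.2 (Cournot competition).** Firms choose quantities in a finite set $\mathcal A\subset[0,1]$ and earn
$$u_a(y,\theta)=a\,\rho\Big(\sum_b b\,y_b,\theta\Big)-C_a(\theta).$$
Suppose that $\rho(\cdot,\theta):[0,1]\to[0,1]$ is nonincreasing and $1$-Lipschitz, and that $C_a(\theta)\in[0,1]$. Then the game is normalized, however fine the set of quantities. If $1\in\mathcal A$, the price equals $u_1+C_1(\theta)$. So total profit is admissible, and so is every $1$-Lipschitz function of the price with values in $[-1,1]$.

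## 4 Coarsening and Full Implementation

Throughout this section, $\varepsilon\in(0,1)$ and
$$k=\big\lceil(24/\varepsilon)^3\big\rceil,\qquad N=\operatorname{tw}_{4k}(n).$$
This choice of $k$ gives
$$9(16/k)^{1/3}+1/k\le\varepsilon. \tag{4.1}$$

### 4.1 Approximate Maximizers of the Potential

The first lemma shows that a flow with nearly maximal potential gives nearly the equilibrium payoffs. We allow the flow to involve additional randomness.

**Lemma 4.1.** *Let $\Gamma$ be normalized and let $y^*$ be the flow of a BWE of $(\Gamma,\mathcal I)$. Let $z$ be a random flow such that $\mathsf E[z\mid\theta,\nu]=y^\sigma$ for some strategy $\sigma$. If $\mathsf E[\Phi_\theta(z)]\ge V-\delta$, then, for every admissible $\psi$,*
$$\mathsf E\|u(z,\theta)-u(y^*,\theta)\|_\infty\le8\delta^{1/3},\qquad \big|\mathsf E\psi(z,\theta)-\mathsf E\psi(y^*,\theta)\big|\le9\delta^{1/3}.$$

*Proof.* Both left-hand sides are at most $2$, and the case $\delta=0$ follows by a limit. So assume $0<\delta\le1$.

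Fix a realization of $(\theta,y^*,z)$ and set
$$B(w)=\Phi_\theta(y^*)+u(y^*,\theta)\cdot(w-y^*)-\Phi_\theta(w).$$
This function is convex and nonnegative on $\mathcal D$. Its gradient $u(y^*,\theta)-u(w,\theta)$ is $1$-Lipschitz. For $t\in(0,1]$ and $w\in\mathcal D$, consider the two points of $\mathcal D$
$$z'=(1-t)z+ty^*,\qquad z''=(1-t)z+t\big(y^*+t(w-y^*)\big)=z'+t^2(w-y^*).$$
Convexity and (2.2) give $0\le B(z')\le B(z)$ and $0\le B(z'')\le B(z)+2t^3$. They also give
$$B(z'')-B(z')-2t^4\ \le\ t^2\,\nabla B(z')\cdot(w-y^*)\ \le\ B(z'')-B(z').$$
Hence $|\nabla B(z')\cdot(w-y^*)|\le B(z)/t^2+2t$. Apply this with $w=\delta_a$ and with $w=0$, and subtract. Since $\|z-z'\|_1\le2t$, we obtain
$$\|u(z,\theta)-u(y^*,\theta)\|_\infty\le 2B(z)/t^2+6t. \tag{4.2}$$

Now let $R=\mathsf E[u(y^*,\theta)\cdot(y^*-z)]$. Conditioning on $(\theta,\nu)$ and using (2.3) shows that $R\ge0$. Moreover,
$$\mathsf E[B(z)]+R=V-\mathsf E[\Phi_\theta(z)]\le\delta .$$
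Taking expectations in (4.2) with $t=\delta^{1/3}$ proves the first inequality. It also proves the second when $\psi=\chi_\theta(u)$. For $\psi=U$, use
$$\mathsf E U(z,\theta)-\mathsf EU(y^*,\theta)=\mathsf E\big[z\cdot(u(z,\theta)-u(y^*,\theta))\big]-R$$
and $0\le R\le\delta\le\delta^{1/3}$. ∎

Iterated best replies need not converge, but their weighted averages approach the maximum of the potential. The next lemma is the standard Frank–Wolfe estimate. What matters here is that its rate involves neither $\mathcal A$ nor $S$.

**Lemma 4.2.** *Let $\Gamma$ be normalized and let $\sigma_0$ be any strategy. Define*
$$\sigma_{j+1}=\frac{j}{j+2}\,\sigma_j+\frac{2}{j+2}\,\beta_j, \tag{4.3}$$
*where $\beta_j$ is an $\eta$-best reply to $\sigma_j$. Then $F(\sigma_j)\ge V-8/(j+2)-\eta$ for all $j\ge1$.*

*Proof.* Let $y^*$ be an equilibrium flow. By the choice of $\beta_j$ and by concavity,
$$\mathsf E\big[u(y^{\sigma_j},\theta)\cdot(y^{\beta_j}-y^{\sigma_j})\big]\ge\mathsf E\big[u(y^{\sigma_j},\theta)\cdot(y^*-y^{\sigma_j})\big]-\eta\ge V-F(\sigma_j)-\eta .$$
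Call the last expression $e_j$. Two flows are at distance at most $2$, so (2.2) gives
$$e_{j+1}\le\frac{j}{j+2}\,e_j+\frac{8}{(j+2)^2}.$$
Thus $e_1\le2$. If $e_j\le8/(j+2)$, then $e_{j+1}\le8(j+1)/(j+2)^2\le8/(j+3)$. ∎

### 4.2 The Regularity Lemma

**Theorem 4.3.** *For every prior $p$ on $n$ states and every information structure $\mathcal I$, there is a partition $\mathcal P$ of the messages into at most $N$ cells such that*
$$d(\mathcal I,\mathcal I/\mathcal P)\le\varepsilon .$$
*Moreover, in every normalized game with prior $p$, any equilibrium flows $y^*$ of $\mathcal I$ and $z$ of $\mathcal I/\mathcal P$ satisfy $\mathsf E\|u(z,\theta)-u(y^*,\theta)\|_\infty\le\varepsilon$.*

The partition is chosen before the game. We build it by repeatedly separating messages whose recipients hold different beliefs about the state and the masses of the current cells. This process need not stabilize. However, each refinement lets the players carry out one more step of (4.3), in every game, so we may stop after $k$ refinements.

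*Proof of Theorem 4.3.* By the usual volume argument, the simplex on $m$ points can be partitioned into at most $(4k+1)^m\le(5k)^m$ Borel pieces of $\ell_1$-diameter at most $1/k$.

Let $\mathcal P_0=\{S\}$. Suppose that $\mathcal P_j$ has been defined and has $m_j$ cells. Partition $\Delta(\mathcal P_j)$ into pieces as above, and let $X_j$ be the random piece containing $\nu^{\mathcal P_j}$. The posterior law of $(\theta,X_j)$ given $s$ lies in a simplex on at most $n(5k)^{m_j}$ points. Partition this second simplex in the same way.

Put two messages in the same cell of $\mathcal P_{j+1}$ if they are in the same cell of $\mathcal P_j$ and their posterior laws lie in the same piece. Then
$$m_{j+1}\le m_j\,(5k)^{n(5k)^{m_j}}.$$
If $M\ge\max\{m_j,n,5k\}$, the right-hand side is at most $2^{M^{M+3}}\le\operatorname{tw}_3(M)$. Since $\max\{n,5k\}\le\operatorname{tw}_k(n)$, we get $m_k\le N$. Set $\mathcal P=\mathcal P_k$.

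Now take any normalized game and any strategy $\sigma$ that is constant on the cells of $\mathcal P_j$. For each action $a$, the payoff $u_a(y^\sigma,\theta)$ is a function of $(\theta,\nu^{\mathcal P_j})$ that is bounded by $1$ and $1$-Lipschitz in $\nu^{\mathcal P_j}$. It is therefore within $1/(2k)$ of a function of $(\theta,X_j)$ that is bounded by $1$. So, if $s$ and $s'$ share a cell of $\mathcal P_{j+1}$,
$$\big|\mathsf E[u_a(y^\sigma,\theta)\mid s]-\mathsf E[u_a(y^\sigma,\theta)\mid s']\big|\le 2/k\qquad\text{for all }a .$$
Assign to each cell of $\mathcal P_{j+1}$ an action that is optimal for one of its messages. This defines a $(4/k)$-best reply to $\sigma$ that is constant on the cells of $\mathcal P_{j+1}$.

Start (4.3) from a constant strategy and use these replies. By Lemma 4.2, we obtain a strategy $\sigma_k$, constant on the cells of $\mathcal P$, with
$$F(\sigma_k)\ge V-12/k. \tag{4.4}$$
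Every BWE of $\mathcal I/\mathcal P$ maximizes $F$ among strategies that are constant on these cells, so it satisfies the same inequality. Lemma 4.1 and (4.1) conclude the proof. ∎

### 4.3 Full Implementation from a Finite Menu

Let $\mathcal M(n,\varepsilon)$ be the set of population structures with $k$ populations of equal size and $N$ types per population, in which the probability of each type profile in each state is a multiple of $1/(kN^k)$. This set is finite. It depends on neither the game nor the prior.

**Theorem 4.4.** *For every prior on $n$ states and every information structure $\mathcal I$, there is $\mathcal J\in\mathcal M(n,\varepsilon)$ with $d(\mathcal I,\mathcal J)\le\varepsilon$.*

*In particular, for every normalized game with $n$ states and every BCWE $\mu$, there is $\mathcal J\in\mathcal M(n,\varepsilon)$ such that every BWE $\sigma$ of $(\Gamma,\mathcal J)$ and every admissible $\psi$ satisfy*
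$$\Big|\mathsf E\psi(y^\sigma,\theta)-\sum_\theta p(\theta)\int\psi(y,\theta)\,d\mu(y\mid\theta)\Big|\le\varepsilon .$$

Thus the space of information structures is totally bounded for $d$. The equilibria in the theorem are exact. The structures are not direct, and the players who receive a given message may spread over many actions.

*Proof of Theorem 4.4.* Take $\mathcal P$ from Theorem 4.3. Given $(\theta,\nu)$, draw cells $\tau^1,\dots,\tau^k$ independently from $\nu^{\mathcal P}$. Show $\tau^i$ to population $i$, which has size $1/k$. Call this population structure $\mathcal J_0$.

Rounding gives $\mathcal J\in\mathcal M(n,\varepsilon)$ whose distribution of type profiles is, in each state, within $1/k$ of that of $\mathcal J_0$ in $\ell_1$-norm. Neither structure depends on the game. We extend strategies arbitrarily to types of probability zero, so that both structures have the same strategies.

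Fix a normalized game and take $\sigma_k$ as in (4.4). Let $y=y^{\sigma_k}$ and
$$z_i=y+\frac1k\sum_{i'\le i}\big(\sigma_k(\tau^{i'})-y\big)\in\mathcal Y,\qquad i=0,\dots,k .$$
Given $(\theta,\nu)$, this is a martingale with increments of norm at most $2/k$. By (2.2), each increment lowers the expected potential by at most $2/k^2$. Since $z_k$ is the flow when every population plays $\sigma_k$, some strategy has expected potential at least $V-14/k$ under $\mathcal J_0$.

We may assume $\Phi_\theta(0)=0$, so that $|\Phi_\theta|\le1$. For a fixed strategy, passing between $\mathcal J$ and $\mathcal J_0$ then changes the expectations of $\Phi_\theta$ and of $\psi$ by at most $1/k$.

Let $(\rho^i)_{i\le k}$ be any BWE of $\mathcal J$, and let $z=\frac1k\sum_i\rho^i(\tau^i)$ be its flow under $\mathcal J_0$. The preceding bounds give $\mathsf E[\Phi_\theta(z)]\ge V-16/k$. Also, $\mathsf E[z\mid\theta,\nu]=y^\sigma$ for $\sigma=\frac1k\sum_i\rho^i$. Lemma 4.1 yields
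$$|W_\psi(\Gamma,\mathcal J)-W_\psi(\Gamma,\mathcal I)|\le9(16/k)^{1/3}+1/k\le\varepsilon .$$
For the second statement, take $\mathcal I=(\mathcal A,\mu)$. ∎

**Corollary 4.5.** *Consider routing games with $n$ states, a rational prior, and polynomial costs of degree at most $D\ge1$ with nonnegative rational coefficients. There is an algorithm that outputs a population structure under which every BWE has expected total cost within $3\varepsilon D\bar C$ of the infimum over all information structures. Its running time is a function of $(n,\varepsilon)$ times a fixed polynomial in $D$ and the size of the input.*

*Proof.* Measure costs in units of $D\bar C$. For each $\mathcal J\in\mathcal M(n,\varepsilon)$, run $k$ steps of (4.3) with exact best replies, starting with all players on one route. By Lemmas 4.1 and 4.2, the expected total payoff of $\sigma_k$ is within $\varepsilon$ of $W_U(\Gamma,\mathcal J)$. Output the structure with the best estimate. By Theorem 4.4, its value is at least $\operatorname{OPT}(\Gamma)-3\varepsilon$.

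The best reply of a message is a shortest path for the posterior expected edge costs. The number of these computations, and the denominators of all loads involved, are bounded in terms of $(n,\varepsilon)$. The procedure does not depend on the unit of cost, so $\bar C$ need not be computed. ∎

### 4.4 Congestion Games

In congestion games, a coarsening adapted to the game can be much smaller. We do not know whether the following bound is tight.

**Proposition 4.6.** *Let $\Gamma$ be a congestion game satisfying (3.1). Every information structure $\mathcal I$ has a coarsening $\mathcal J$ with at most $2^{k(3n^2k^4)^k}$ messages such that $|W_\psi(\Gamma,\mathcal I)-W_\psi(\Gamma,\mathcal J)|\le\varepsilon$ for every admissible $\psi$.*

*Proof.* Let $\mathcal B\subset\mathcal A$ be nonempty with at most $m$ elements, where $m\ge2$. We first approximate the expected payoff vectors generated by beliefs on $\Theta\times\Delta(\mathcal B)$.

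Fix $\theta$ and drop it from the notation. On the resources with $\lambda_e>0$, define $v_e(y)=c_e(x_e(y))-c_e(0)$ and the Hilbert norm $\|v\|^2=\sum_ev_e^2/\lambda_e$. By (3.1) and the Cauchy–Schwarz inequality, $|\sum_{e\in a}v_e|\le\|v\|$ for every vector $v$ and every action $a$. Also,
$$\|v(y)\|^2\le\sum_e\lambda_ex_e(y)=\sum_ay_a\sum_{e\in a}\lambda_e\le1 .$$
Independent sampling therefore shows that, for any distribution on $\Delta(\mathcal B)$, the mean of $v$ is within $1/k$ of its average over some $k^2$ flows in $\Delta(\mathcal B)$.

Next, if $\hat y$ is the empirical distribution of $k^2$ independent actions drawn from $y$, then
$$\mathsf E\|v(\hat y)-v(y)\|^2\le\sum_e\lambda_e\,\mathsf E\big(x_e(\hat y)-x_e(y)\big)^2\le\frac1{k^2}\sum_e\lambda_ex_e(y)\le\frac1{k^2}.$$
So, conditional on each state, the expected payoff vector is within $2/k$ in sup norm of one of at most $m^{k^4}$ vectors.

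Round the probabilities of the states to multiples of $1/(nk)$. Every expected payoff vector is then within $3/k$ of one of at most $(nk+1)^nm^{nk^4}$ vectors. Add to $\mathcal B$ an optimal action for each of these. The enlarged set has at most $m^{3n^2k^4}$ elements and contains a $(6/k)$-optimal action for every belief on $\Theta\times\Delta(\mathcal B)$.

Start from a single action and enlarge $k$ times. We can then run (4.3) with $\eta=6/k$ and with pure replies from a set of at most $2^{(3n^2k^4)^k}$ actions. Group messages according to the sequence $(\beta_0(s),\dots,\beta_{k-1}(s))$. The strategy $\sigma_k$ is constant on these groups and satisfies $F(\sigma_k)\ge V-14/k$. Lemma 4.1 and (4.1) apply as in Theorem 4.3. ∎

## 5 Lower Bounds on the Number of Messages

The next theorem shows that the tower does not come from treating all games at once. It is already needed for maximizing total payoff in a single game.

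**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every integer $K\ge2$, there is a normalized game $\Gamma$ with two states such that every information structure $\mathcal I$ with at most $\operatorname{tw}_K(1)$ messages satisfies*
$$W_U(\Gamma,\mathcal I)\le\operatorname{OPT}(\Gamma)-c/K^2 .$$

Let $N^*(\varepsilon)$ be the least number of messages that suffices to reach $\operatorname{OPT}(\Gamma)-\varepsilon$ in every normalized game with two states. Theorems 4.3 and 5.1 give constants $c_1,c_2>0$ such that, for small $\varepsilon$,
$$\operatorname{tw}_{\lfloor c_1\varepsilon^{-1/2}\rfloor}(1)\ \le\ N^*(\varepsilon)\ \le\ \operatorname{tw}_{\lceil c_2\varepsilon^{-3}\rceil}(1).$$

The game is organized in levels. An action of level $j+1$ is a set of actions of level $j$, and it is rewarded when one of its members is crowded. This reward persuades a player to keep her action even though it is sometimes crowded itself. Each level is exponentially larger than the previous one, and only a constant fraction of the incentive is lost along the whole chain.

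At the top is an action $g$ that benefits everybody. It is played only if the players cannot predict which action of the preceding level will be crowded. With few messages, they can always predict this well enough.

*Proof of Theorem 5.1.* We begin with the set systems.

**Claim 5.2.** *Let $r,l\ge1$ be integers and let $m\le2^l$ be a positive multiple of $6r$. A set of $6r^2l$ points has $m$ subsets of size $rl$ such that any two share fewer than $l$ points and every point lies in exactly $m/(6r)$ of them.*

*Proof of Claim 5.2.* Identify the points with $\{1,\dots,rl\}\times\mathbb Z_{6r}$, and identify each word in $\mathbb Z_{6r}^{rl}$ with its graph. The fraction of words that agree with a given word in at least $l$ places is at most
$$\binom{rl}{l}(6r)^{-l}\le(e/6)^l\le2^{-l}.$$
As long as possible, pick a word that agrees with each chosen word in fewer than $l$ places. Add it together with all its shifts by constants. The $6r$ shifts of a word partition the points, and the chosen family remains invariant under shifts. So the intersection condition is preserved. The process cannot stop before $2^l$ words are chosen. Keep the first $m/(6r)$ groups of shifts. ∎

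*The actions.* Let $r_j=2^{j+1}$, $l_1=18$, and $l_{j+1}=2^{l_j/2}$. By induction $l_j\ge4j+14$, and so $6r_{j+1}^2l_{j+1}\le2^{l_j}$. Claim 5.2 therefore gives sets $A_1,\dots,A_K$, regarded as disjoint, with
$$|A_j|=6r_j^2l_j .$$
For $j<K$, the elements of $A_{j+1}$ are subsets of $A_j$ of equal size. Two distinct ones satisfy $|a\cap b|\le|a|/r_j$, and each point of $A_j$ lies in exactly $4r_jl_{j+1}$ of them. Since $l_{j+1}/4\ge2^{l_j/4}$, we have $l_K\ge\operatorname{tw}_K(1)$.

The last level $A_{K+1}$ consists of an action $g$ and of one action $b_T$ for each $T\subset A_K$ with $|T|=|A_K|/4$. Let $\mathcal A=A_1\cup\dots\cup A_{K+1}$.

Each action $a$ has a *grade* $q_a$. The $1728$ actions of $A_1$ have the distinct grades $3,\dots,Q$, where $Q=1730$. For $j\ge2$, the actions of $A_j$ have grade $1$ if $j$ is odd and grade $2$ if $j$ is even.

*The payoffs.* For $1\le j\le K$, let
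$$\eta_j=\max\{1/K,\,1/r_j\},\qquad \phi_j=\prod_{j'<j}(1-\eta_{j'})^2 .$$
We have $\prod_{j\le K}(1-\eta_j)\ge(1-1/K)^K\big(1-\sum_j1/r_j\big)\ge1/8$. Hence
$$(1-\eta_K)\phi_K\ge1/64. \tag{5.1}$$

For $j<K$, $i\in A_j$ and $a\in A_{j+1}$, let $w(i,a)=\mathbf 1\{i\in a\}$. For $i\in A_K$, let $w(i,g)=1$ and $w(i,b_T)=2\cdot\mathbf 1\{i\in T\}$. For $j\le K$ and $i\in A_j$, define
$$\ell_i(y)=y_i-(1-\eta_j)\sum_{a\in A_{j+1}}w(i,a)\,y_a-\frac{\eta_j}{4},\qquad f_i(y)=\frac{4\phi_j}{\eta_j}\,\ell_i(y)^+ .$$
Say that $i$ is *crowded* at $y$ if $\ell_i(y)>0$. Define the convex function
$$\Psi(y)=\sum_{j=1}^K\sum_{i\in A_j}\frac{2\phi_j}{\eta_j}\big(\ell_i(y)^+\big)^2 .$$
Let $\Theta=\{0,1\}$ and $\Lambda=16K(Q+1)(6Q^2+2)$. The potentials are the concave functions
$$\Phi_0(y)=-3\sum_aq_a^2y_a-\Psi(y)-\frac12\Big(\frac{y_g}{8}+\Lambda\Big(1-\sum_ay_a\Big)\Big)^2,\qquad \Phi_1(y)=6\sum_aq_ay_a. \tag{5.2}$$
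On $\mathcal Y$, the payoffs are
$$u_a(y,0)=-3q_a^2+v_a(y)+\frac{\Lambda y_g}{8},\qquad u_a(y,1)=6q_a,$$
where
$$v_a(y)=-\partial_a\Psi(y)-\mathbf 1\{a=g\}\frac{y_g}{64}.$$
Thus a crowded action $i\in A_j$ costs its users $f_i(y)$, and it pays $(1-\eta_j)w(i,a)f_i(y)$ to the users of each $a\in A_{j+1}$.

We next bound the scale of this game. On $\mathcal D$, a crowded action has $y_i>1/(4K)$, so fewer than $4K$ actions are crowded at any point. The coefficients of each $\ell_i$ are at most $2$ in absolute value, and $4\phi_j/\eta_j\le4K$. Since $\sum_i\ell_i(y)^+\le1$, we have $\|\nabla\Psi\|_\infty\le8K$. Along any segment in $\mathcal D$, the gradient $\nabla\Psi$ is piecewise affine, and only crowded actions contribute to its slope. Hence it is $64K^2$-Lipschitz.

The gradient of the last term of $\Phi_0$ is bounded by $\Lambda^2$ and is $\Lambda^2$-Lipschitz. So the game is normalized after dividing by
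$$L=3Q^2+64K^2+\Lambda^2=O(K^2).$$
We work with the undivided payoffs until the end of the proof.

*The prior and a good outcome.* For $i\in A_j$, let $y^i$ be the following flow. It puts mass $1/2$ on $i$. If $j<K$, it spreads the rest uniformly over the sets $a\in A_{j+1}$ that contain $i$. If $j=K$, it puts the rest on $g$.

We have $\ell_i(y^i)=\eta_j/4$, so $f_i(y^i)=\phi_j$. For $j<K$, each $a\in A_{j+1}$ has mass at most $1/(8r_j)\le\eta_{j+1}/4$. Hence $i$ is the only crowded action at $y^i$, and
$$-1\le v_a(y^i)\le2\qquad\text{for all }a. \tag{5.3}$$

Define $\mu$ as follows. In state $0$, draw $j$ uniformly from $\{1,\dots,K\}$, draw $i$ uniformly from $A_j$, and recommend $y^i$. Let $m_a$ be the expected mass of $a$ in state $0$, and let $\bar q=\sum_aq_am_a\in[1,Q]$. In state $1$, recommend the flow $(q_am_a/\bar q)_a$. The prior is $p(0)=1/(1+\bar q)$. With this prior, a player who is recommended $a$ considers state $1$ to be $q_a$ times as likely as state $0$.

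**Claim 5.3.** *The outcome $\mu$ is a BCWE with expected total payoff at least $3Q^2+1$.*

*Proof of Claim 5.3.* Write $\mathsf E_0[\,\cdot\mid a]$ for the expectation given state $0$ and recommendation $a$. Up to a positive factor and terms that do not depend on $b$, the payoff from playing $b$ after recommendation $a$ is
$$-3(q_a-q_b)^2+\mathsf E_0[v_b\mid a].$$
By (5.3), no deviation to another grade is profitable. This settles the case $a\in A_1$.

Let $a\in A_{j+1}$ with $1\le j<K$. The set system is regular, so in state $0$ the player assigns probability $1/2$ to the flow $y^a$ and spreads the rest uniformly over the flows $y^i$ with $i\in a$. Therefore
$$\mathsf E_0[v_a\mid a]=\tfrac12\big((1-\eta_j)\phi_j-\phi_{j+1}\big)=\tfrac12(1-\eta_j)\phi_j\,\eta_j .$$
Another action $b\in A_{j+1}$ gives
$$\mathsf E_0[v_b\mid a]=\tfrac12(1-\eta_j)\phi_j\,\frac{|a\cap b|}{|a|},$$
which is no larger. At these flows, $v_b$ can be positive only on levels $j+1$ and $j+2$, and level $j+2$ has another grade. So $a$ is optimal.

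A player who is recommended $g$ believes that, in state $0$, the flow is $y^i$ with $i$ uniform on $A_K$. Thus
$$\mathsf E_0[v_g\mid g]=(1-\eta_K)\phi_K-\tfrac1{128},\qquad \mathsf E_0[v_{b_T}\mid g]=\tfrac12(1-\eta_K)\phi_K,$$
and all other actions give at most $0$. By (5.1), $g$ is optimal.

Finally, $m_g=1/(2K)$ and $p(0)\ge1/(Q+1)$. So the term $\Lambda y_g/8$ contributes at least $6Q^2+2$ to the expected total payoff. The other terms contribute at least $-3Q^2-1$. ∎

**Claim 5.4.** *Under any information structure with at most $l_K$ messages, every BWE has expected total payoff at most $6Q$.*

*Proof of Claim 5.4.* Let $\sigma$ be a BWE. An action $i\in A_K$ can be crowded at a realization of $y^\sigma$ only if $\sigma_i(s)>1/(4K)$ for some message $s$. There are at most $4Kl_K\le|A_K|/4$ such actions. Choose $T\subset A_K$ of size $|A_K|/4$ that contains all of them. At every realization $y$ of $y^\sigma$,
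$$u_{b_T}(y,0)-u_g(y,0)=(1-\eta_K)\sum_{i\in A_K}f_i(y)+\frac{y_g}{64}\ \ge\ \frac{y_g}{64},\qquad u_{b_T}(y,1)=u_g(y,1).$$

Suppose that some message $s$ has $\sigma_g(s)>0$ and positive expected mass in state $0$. Since $y^\sigma_g\ge\nu_s\sigma_g(s)$,
$$\mathsf E\big[\nu_s\,(u_{b_T}-u_g)(y^\sigma,\theta)\big]\ge\frac{\sigma_g(s)}{64}\,\mathsf E\big[\nu_s^2\,\mathbf 1\{\theta=0\}\big]>0 .$$
This contradicts equilibrium. Hence $y^\sigma_g=0$ almost surely in state $0$.

We also have
$$y\cdot\nabla\Psi(y)=\sum_j\sum_{i\in A_j}f_i(y)\big(\ell_i(y)+\eta_j/4\big)\ge0 .$$
So the total payoff is at most $0$ in state $0$. In state $1$ it is at most $6Q$. ∎

Since $6Q\le3Q^2$, Claims 5.3 and 5.4 give a gap of at least $1$. After normalization the gap is at least $1/L$, which proves Theorem 5.1. ∎

The lower levels serve only to make players accept crowding at level $K$. Without concavity they can be removed, and the gap no longer shrinks.

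**Proposition 5.5.** *There is $c'>0$ such that, for every $M\ge1$, some game with one state has the following properties. It has a potential satisfying (2.1), though not a concave one. It has a BCWE whose expected total payoff exceeds by at least $c'$ that of every BWE under every information structure with at most $M$ messages.*

*Proof.* Keep only the top two levels of the construction: a set $A_1$ of size $32M$, and the actions $g$ and $b_T$ with $T\subset A_1$ and $|T|=8M$. Define $\Psi$ with $\eta_1=1/2$ and $\phi_1=1$. Take the potential
$$3\sum_{i\in A_1}y_i^2-\Psi(y)-\frac12\Big(\frac{y_g}8+112\Big(1-\sum_ay_a\Big)\Big)^2 .$$
Fewer than $8$ actions are crowded at any point. So (2.1) holds after division by a constant independent of $M$.

Recommend $y^i=\frac12\delta_i+\frac12\delta_g$ with $i$ uniform, and omit the payoff $14y_g=7$ common to all actions. A player who is recommended $i$ gets $2$, and at most $1$ from a deviation. A player who is recommended $g$ gets $1/2-1/128$, and at most $1/4$ from a deviation. So this is a BCWE with total payoff greater than $7$.

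With at most $M$ messages, at most $8M$ actions are ever crowded. The argument of Claim 5.4 gives $y_g=0$ almost surely in every BWE. The total payoff is then at most $6\sum_iy_i^2\le6$. ∎

## 6 Belief Hierarchies

Fix $(\Theta,p)$. Let $H_0$ be a single point, and define
$$H_{j+1}=H_j\times\Delta\big(\Theta\times\Delta(H_j)\big).$$
We use the discrete metric on $\Theta$, sum metrics on products, and the Kantorovich (Wasserstein-1) metric on spaces of measures. All these spaces are compact.

An information structure assigns to each message $s$ its *beliefs up to order $j$*, denoted $h_j(s)\in H_j$. Given $h_j$, let $\nu^j=\sum_s\nu_s\delta_{h_j(s)}$ be the distribution of these beliefs in the population. Then $h_{j+1}(s)$ consists of $h_j(s)$ and the posterior law of $(\theta,\nu^j)$ given $s$. Let $\mathcal L_j(\mathcal I)$ be the ex-ante law of $(\theta,\nu^j)$.

**Theorem 6.1.**

*(a) If $j\ge1$ and $\mathcal L_j(\mathcal I)=\mathcal L_j(\mathcal J)$, then $d(\mathcal I,\mathcal J)\le36\,j^{-1/3}$.*

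*(b) For any sequences of information structures $(\mathcal I_m)$ and $(\mathcal J_m)$, we have $d(\mathcal I_m,\mathcal J_m)\to0$ if and only if, for every $j$, the Kantorovich distance between $\mathcal L_j(\mathcal I_m)$ and $\mathcal L_j(\mathcal J_m)$ tends to $0$.*

For part (a) and the "if" half of part (b), we run (4.3) directly on the spaces $H_j$. For the "only if" half, we elicit beliefs by iterated scoring rules, as in Dekel, Fudenberg and Morris (2006). The additional difficulty is to keep the potential concave.

*Proof of Theorem 6.1.* Fix a normalized game. A Borel map $\sigma_j:H_j\to\Delta(\mathcal A)$ defines a strategy in every information structure, with flow $\int\sigma_j\,d\nu^j$. Against this strategy, a player with beliefs $(h,q)\in H_{j+1}$ expects from action $a$ the payoff
$$\int u_a\Big(\int\sigma_j\,d\rho,\ \theta\Big)\,dq(\theta,\rho). \tag{6.1}$$
With a fixed tie-breaking rule, the best reply is a Borel function on $H_{j+1}$. So (4.3) defines maps $\sigma_j$ that do not depend on the information structure. By Lemmas 4.1 and 4.2, $W_\psi(\Gamma,\mathcal I)$ is within $9(8/j)^{1/3}=18j^{-1/3}$ of
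$$\int\psi\Big(\int\sigma_j\,d\rho,\ \theta\Big)\,d\mathcal L_j(\mathcal I)(\theta,\rho). \tag{6.2}$$
This proves (a).

For the "if" half of (b), fix $\eta>0$. We show inductively that $\eta$-best replies can be chosen so that $\sigma_j$ is Lipschitz into $(\Delta(\mathcal A),\|\cdot\|_1)$, with a constant $L_j\ge2$ that does not depend on the game.

If this holds for $j$, then (6.1) is $L_j$-Lipschitz on $H_{j+1}$. Cover $H_{j+1}$ by finitely many open balls of radius $\eta/(2L_j)$, and take a Lipschitz partition of unity subordinate to this cover. These choices do not involve the game. Select an optimal action at the center of each ball, and mix these actions according to the partition of unity. The result is an $\eta$-best reply. Its Lipschitz constant is at most the sum of those of the functions in the partition of unity, which completes the induction.

With these replies, the integrand in (6.2) is $2L_j$-Lipschitz. Hence
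$$d(\mathcal I,\mathcal J)\le18\,(8/j+\eta)^{1/3}+2L_j\operatorname{dist}\big(\mathcal L_j(\mathcal I),\mathcal L_j(\mathcal J)\big).$$
Taking $j$ large and $\eta$ small proves the "if" half.

For the converse, call a *test of order $j$* a function on $\Theta\times\Delta(H_j)$ of the form
$$t(\theta,\rho)=\varphi_\theta\Big(\int f\,d\rho\Big),$$
where $f:H_j\to[0,1]^r$ is continuous and each $\varphi_\theta:[0,1]^r\to[0,1]^{r'}$ is polynomial. By the Stone–Weierstrass theorem, the real-valued tests span a dense subspace of the continuous functions. Write $\mathsf E_\sigma$ for the expectation when $s$ is drawn from $\mathsf P$ and an action is drawn from $\sigma(s)$.

**Claim 6.2.** *Let $G:H_j\to\mathbb R^m$ be continuous and let $\zeta>0$. There are a normalized game, a map $\hat G:\mathcal A\to\mathbb R^m$, and $\delta>0$ such that, in every information structure,*
$$F(\sigma)\ge V-\delta\quad\Longrightarrow\quad\mathsf E_\sigma\big|\hat G(a)-G(h_j(s))\big|\le\zeta .$$

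*Proof of Claim 6.2.* For $j=0$, a game with one action suffices. Assume the claim for $j$, and let $G$ be defined on $H_{j+1}$. By the Stone–Weierstrass theorem, we may assume that
$$G(h,q)=P\Big(f(h),\int t\,dq\Big),$$
where $P$ is polynomial and $t$ is a test built from $f$ and $\varphi$. Indeed, the real functions of this form are an algebra that contains the constants and separates points. Below, the constants in $O(\cdot)$ depend only on $P$ and $\varphi$.

Fix $\xi\in(0,1)$. Apply the induction hypothesis to $f$ and $\xi$. This gives potentials $\Phi_\theta$ with action set $\mathcal A$, a map $\hat f$, and a number $\delta_0$. We may assume that $\hat f$ takes values in $[0,1]^r$.

Let $X$ be a finite $\xi$-net of $[0,1]^{r'}$ that contains the vertices of the cube. The new action set is $\mathcal A\times X$. For a flow $y$ on this set with mass at most one, let $y^{\mathcal A}$ be its marginal, and let
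$$\bar f=\sum_{a,x}y_{a,x}\hat f(a),\qquad \bar x=\sum_{a,x}y_{a,x}\,x .$$
Define
$$\Xi_\theta(y)=\bar x\cdot\varphi_\theta(\bar f)-\xi^2|\bar x|^2-M|\bar f|^2-\frac12\sum_{a,x}y_{a,x}|x|^2 .$$
For $M$ large, the first three terms have a negative semidefinite Hessian in $(\bar x,\bar f)$ on the unit cube. The last term is linear in $y$. So $\Xi_\theta$ is concave. The new potential is
$$\Phi_\theta(y^{\mathcal A})+\lambda\,\Xi_\theta(y), \tag{6.3}$$
where $\lambda>0$ satisfies $\lambda(2\max|\Xi|+\xi^2)\le\delta_0$.

Let $\sigma$ maximize the expectation of (6.3) up to $\lambda\xi^2$. Its marginal on $\mathcal A$ then maximizes the old expected potential up to $\delta_0$. Therefore
$$\mathsf E_\sigma\big|\hat f(a)-f(h_j(s))\big|\le\xi,\qquad\text{and hence}\qquad\mathsf E\Big|\bar f-\int f\,d\nu^j\Big|\le\xi. \tag{6.4}$$

Let $x^*(s)=\mathsf E[\varphi_\theta(\bar f)\mid s]$. Among strategies with the same marginal on $\mathcal A$, the expectation of $\Xi_\theta$ equals a constant minus
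$$\tfrac12\mathsf E_\sigma|x-x^*(s)|^2+\xi^2\,\mathsf E|\bar x|^2 .$$
Compare $\sigma$ with the strategy that keeps this marginal and reports a point of $X$ nearest to $x^*(s)$. This gives $\mathsf E_\sigma|x-x^*(s)|^2\le(2r'+3)\xi^2$. Together with (6.4), it yields
$$\mathsf E_\sigma\big|x-\mathsf E[t(\theta,\nu^j)\mid s]\big|=O(\xi).$$
So $\hat G(a,x)=P(\hat f(a),x)$ has error $O(\xi)$. Choose $\xi$ small. Finally, divide (6.3) and the tolerance $\lambda\xi^2$ by a constant that makes the game normalized. ∎

To finish, take a real-valued test $t$ of order $j$ and $\xi\in(0,1)$, and build the game (6.3) from $t$. For any fixed $a$, before normalization,
$$u_{(a,1)}(y,\theta)-u_{(a,0)}(y,\theta)=\lambda\big(\varphi_\theta(\bar f)-2\xi^2\bar x-\tfrac12\big).$$
After normalization, half of this difference is an admissible objective. Since (6.4) holds at every BWE, there is a constant $C_\xi$ such that, for all $\mathcal I$ and $\mathcal J$,
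$$\Big|\int t\,d\mathcal L_j(\mathcal I)-\int t\,d\mathcal L_j(\mathcal J)\Big|\le C_\xi\,d(\mathcal I,\mathcal J)+O(\xi).$$
If $d(\mathcal I_m,\mathcal J_m)\to0$, the left-hand side therefore tends to $0$ along the sequences for every test, and hence for every continuous function. On a compact metric space, this implies that the Kantorovich distance tends to $0$, by the Arzelà–Ascoli theorem. ∎

## Appendix: List of Symbols and Acronyms

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $\Theta$, $n$, $p$ | actions, states, number of states, prior |
| $d$ | distance between information structures, defined in (2.4) |
| $\mathcal D$, $\mathcal Y$ | flows of mass at most one, and of mass one |
| $F$, $V$ | expected potential and its maximum |
| $H_j$, $h_j$, $\mathcal L_j$ | space of beliefs up to order $j$, beliefs of a message, law of $(\theta,\nu^j)$ |
| $\mathcal I/\mathcal P$ | coarsening of $\mathcal I$ by the partition $\mathcal P$ |
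| $k$, $N$ | bounds fixed at the start of Section 4 |
| $\mathcal M(n,\varepsilon)$ | finite menu, defined in Section 4.3 |
| $\nu$, $y^\sigma$ | distribution of messages, flow induced by $\sigma$ |
| $U$, $W_\psi$ | total payoff, equilibrium value of the objective $\psi$ |
| BCWE | Bayes correlated Wardrop equilibrium |
| BWE | Bayesian Wardrop equilibrium |
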